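# THE COST OF MINIMAXITY IN NONSYMMETRIC ESTIMATION OF A MULTIVARIATE NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

Berger (1982a) gave a minimax estimator of a $p$-variate normal mean, with known covariance matrix and quadratic loss, which makes use of a normal prior. We determine how close any minimax estimator can come to the Bayes risk. The least excess Bayes risk is given by an explicit log-determinant formula, to within a fixed power of an effective dimension $\tau$. The result is uniform in $p$ and in the loss, covariance and prior covariance matrices, which need not commute. It also covers any prescribed excess over the minimax risk. For $\tau$ above an absolute constant, an explicit estimator attains the formula. If, moreover, the prior covariance is at most a fixed multiple of the sampling covariance and $\tau\to\infty$, its excess Bayes risk is smaller, by a factor $\exp\{-c(\tau\log\tau)^{1/2}\}$, than that of every estimator whose unbiased estimate of risk obeys the constraint pointwise.

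*AMS subject classifications.* Primary 62C20; secondary 62F15, 62H12.

*Key words and phrases.* Minimax, normal mean, quadratic loss, restricted Bayes risk, unbiased estimate of risk.

**1. Introduction.** Suppose that $X\sim\mathcal N_p(\theta,\Sigma)$ is observed and that $\theta$ is estimated under the loss $(\delta-\theta)'Q(\delta-\theta)$, where $\Sigma$ and $Q$ are known and positive definite. Write $R(\theta,\delta)$ for the risk. The estimator $\delta^0(x)=x$ has the minimax risk $\operatorname{tr}(Q\Sigma)$. Prior information is described by $\pi=\mathcal N_p(\mu,A)$, with $A$ nonnegative definite, and the Bayes rule is

$$\delta^B(x)=x-\Sigma(\Sigma+A)^{-1}(x-\mu).$$

It improves on the Bayes risk of $\delta^0$ by $\sum q_i$, where $q_1\ge\cdots\ge q_p$ are the eigenvalues of $(\Sigma+A)^{-1}\Sigma Q\Sigma$. Its risk, however, is unbounded. Define the *cost* of $\delta$ to be its excess Bayes risk, $\rho(\delta)=r(\pi,\delta)-r(\pi,\delta^B)$, and for $\varepsilon\ge0$ let

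$$\rho_\varepsilon=\inf\{\rho(\delta):\ R(\theta,\delta)\le\operatorname{tr}(Q\Sigma)+\varepsilon\ \text{ for all }\theta\}.\tag{1.1}$$

This is the restricted Bayes problem of Hodges and Lehmann (1952). The number $\rho_0$ is the cost of the best possible selection of a minimax estimator.

Theorem 1 of Berger (1982a) provides, for $p\ge3$, a minimax estimator $\delta^{MB}$ which incorporates $\mu$ and $A$. It combines the estimators of Bhattacharya (1966), Berger (1976) and Hudson (1974). For diagonal matrices, Berger showed that a simplified version costs at most $q_1+q_2$. Tan (2015) obtained minimax estimators whose cost is at most the sum of the four largest $q_i$, simultaneously over a scale class of priors. Closest to the present work is Berger (1982b), who replaced the risk in (1.1) by the unbiased estimate of Stein (1981) and solved the resulting problem in the symmetric case. Chen (1988) proposed estimators for general matrices, and Efron and Morris (1971) and Bickel (1983) studied the case $p=1$. These results do not determine $\rho_\varepsilon$ for general $Q$, $\Sigma$ and $A$, and $\delta^{MB}$ can be far from optimal.

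EXAMPLE 1. Let $Q=I_p$ and $A=\Sigma=\operatorname{diag}(2,2a,\dots,2a)$, with $0<a<1$ fixed. Then $q_1=1$ and $q_2=\cdots=q_p=a$. By (2.7) of Berger (1982a), $\delta^{MB}$ shrinks the first coordinate by at most $a$ times the Bayes amount. Thus $\rho(\delta^{MB})\ge(1-a)^2$ for every $p$. We shall see that $\rho_0$ is exponentially small in $p$, and that for $a<\frac12$ the single exceptional coordinate changes the exponent.

The quantity which plays the part of the dimension is

$$\tau=\Big(2\sum q_i+\varepsilon\Big)\Big/q_1 .$$

Our main result, Theorem 2, is that

$$|\log(q_1/\rho_\varepsilon)-\Gamma_*|\le K_*\log\tau\tag{1.2}$$

for all $p,Q,\Sigma,A,\mu$ and $\varepsilon$. Here $K_*$ is an absolute constant, and $\Gamma_*$, which is of order $\tau$, is given by (3.2). The lower bound on $\rho_\varepsilon$ applies to all estimators. For large $\tau$ the upper bound is attained by an explicit estimator $\delta^*$.

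We also find, to the same accuracy, the least cost among estimators whose unbiased estimate of risk satisfies the constraint pointwise. This class includes $\delta^{MB}$ and the basic minimax class of Tan (2015). When $A$ is at most a fixed multiple of $\Sigma$ and $\tau$ is large, $\delta^*$ beats all of its members by a factor which is not polynomial in $\tau$.

Section 2 constructs $\delta^*$ and bounds its risk. Section 3 evaluates its cost and compares it with other estimators. Section 4 contains remarks, including the limitations of the results. The longer proofs are in the Appendix.

**2. The Minimax Estimator.** As in Berger (1982a), choose an orthogonal matrix $\Lambda$ for which

$$D=\Lambda(\Sigma+A)^{-1/2}\Sigma Q\Sigma(\Sigma+A)^{-1/2}\Lambda'=\operatorname{diag}(q_1,\dots,q_p).$$

Put

$$C=\Lambda(\Sigma+A)^{-1/2}\Sigma(\Sigma+A)^{-1/2}\Lambda',$$

$$Z=\Lambda(\Sigma+A)^{-1/2}(X-\mu),\qquad \eta=\Lambda(\Sigma+A)^{-1/2}(\theta-\mu).$$

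Then $0<C\le I_p$ and $Z\sim\mathcal N_p(\eta,C)$. The marginal law of $Z$ under $\pi$ is $\mathcal N_p(0,I_p)$, denoted by $P_*$. Write $\langle u,v\rangle=u'Dv$, $\|u\|^2=u'Du$ and $W=\|Z\|^2$, and let $|\cdot|$ be the Euclidean norm.

Every estimator has the form

$$\delta(x)=x-\Sigma(\Sigma+A)^{-1/2}\Lambda'h(z),\tag{2.1}$$

and $\delta^B$ corresponds to $h(z)=z$. Substitution shows that

$$R(\theta,\delta)=E_\eta\|h(Z)-C^{-1}(Z-\eta)\|^2,\qquad \rho(\delta)=E_*\|h(Z)-Z\|^2.\tag{2.2}$$

For Lipschitz $h$, Stein's identity gives

$$R(\theta,\delta)-\operatorname{tr}(Q\Sigma)=E_\eta U_h,\qquad U_h=\|h\|^2-2\operatorname{div}(Dh).\tag{2.3}$$

Dividing $Q$ and $\varepsilon$ by $q_1$, *we assume from now on that $q_1=1$.* Thus $|Du|\le\|u\|\le|u|$. Set

$$T=\operatorname{tr}D,\qquad \tau=2T+\varepsilon,\qquad \ell=\log\tau,\qquad b=\operatorname{tr}(DCDC).$$

The symbols $O(\cdot)$ and $\lesssim$ involve only absolute constants. When a constant $K$ or $K_1$ remains to be chosen, the implied constants do not depend on it, although the meaning of "large $\tau$" may.

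By (2.3), the risk of $\delta^B$ exceeds the permitted level by

$$\Delta=\Delta(\eta)=E_\eta W-\tau .$$

We shall also need

$$\sigma^2=\operatorname{Var}_\eta W=4\eta'DCD\eta+2b,\qquad N=2|C^{1/2}DZ|,\qquad E_\eta N^2=\sigma^2+2b.$$

Define $\lambda_0\in[\frac12,1)$ by $\sum q_i/(1-\lambda_0q_i)=\tau$, and let

$$M_0=I_p-\lambda_0D,\qquad J_0=\operatorname{tr}(DM_0),\qquad J=J_0+\varepsilon .$$

The Cauchy–Schwarz inequality gives $J_0\ge T^2/\tau$, so that $\tau/4\le J\le\tau$. With $\phi$ and $\bar\Phi$ the standard normal density and upper tail, put

$$G(s)=\min_{y\ge0}\{sy+J\bar\Phi(y)\},\qquad s>0.\tag{2.4}$$

The minimum is at $y_s=\{2\log^+(J/(s\sqrt{2\pi}))\}^{1/2}$.

The following heuristic motivates the construction. The rule $h=M_0z$ is Bayes for a wider normal prior. Under that prior $W$ has mean $\tau$, and the rule's risk is on average $J$ below the permitted level. If we switch to it from $\delta^B$ when $W>\tau+t$, the constraint reads roughly $\Delta\le J\bar\Phi((t-\Delta)/\sigma)$. The largest allowable $t$ is then $G(\sigma)$. In a nonsymmetric problem $\sigma$ depends on the direction of $\eta$, so the switching point must be estimated. It must also be lowered where the second rule performs badly.

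Accordingly, let

$$Y=\|M_0z\|^2,\qquad \beta=\min\{1,J_0/Y\},\qquad \omega=(\varepsilon+\beta J_0)/J,$$

$$\hat\sigma^2=\max\{1,\ 2b,\ N^2-2b\},\qquad F=W-\tau-\omega G(\hat\sigma)+K\ell,$$

$$\chi(t)=\min\{1,\ (\tau e^{\gamma t}-1)^+/(\tau-1)\}.$$

The estimator $\delta^*$ is (2.1) with

$$h(z)=\{1-\chi(F)\}\,z+\chi(F)\,\beta M_0z.\tag{2.5}$$

It coincides with $\delta^B$ when $F\le-\ell/\gamma$. Three probabilistic facts will be used.

LEMMA 1. *Let $\zeta$ be a standard normal vector.*

(a) *If $f=f(\zeta)\ge0$ is 1-Lipschitz and $\bar f=(Ef^2)^{1/2}$, then for $t\ge0$*

$$P(|f-\bar f|>1+t)\le2e^{-t^2/2},\qquad E e^{t(f-\bar f)^+}\le1+e^{t^2/2}.$$

(b) *Let $S=a'\zeta+\zeta'B\zeta-\operatorname{tr}B$, where $0\le B\le I_p$, have variance $s^2>0$. There is an absolute constant $K_0$ such that, for large $\tau$ and all real $t$,*

$$\bar\Phi\Big(\frac{t+K_0\ell}{s}\Big)-\tau^{-20}\le P(S>t)\le\bar\Phi\Big(\frac{t-K_0\ell}{s}\Big)+\tau^{-20}.$$

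(c) *If $B>0$ and $m=\operatorname{tr}B\ge1$, then $P(m<\zeta'B\zeta\le m+1)\gtrsim1/m$.*

PROOF. See Appendix. □

THEOREM 1. *There are absolute positive constants $\gamma$, $K$ and $\tau_0$ such that, whenever $\tau\ge\tau_0$,*

$$R(\theta,\delta^*)\le\operatorname{tr}(Q\Sigma)+\varepsilon\quad\text{for all }\theta.$$

*In particular, $\delta^*$ is then minimax if $\varepsilon=0$.*

PROOF. We begin with some elementary bounds. The function $G$ is nondecreasing, is $\sqrt{2\ell}$-Lipschitz on $[1,\infty)$, and satisfies

$$G(s)\le\min\{\tau/2,\ s\sqrt{2\ell}+1\}.\tag{2.6}$$

The statistic $\hat\sigma$ is a $\sqrt2$-Lipschitz function of $N$. The weight $\omega$ is an $8\tau^{-1/2}$-Lipschitz function of $\sqrt Y$, equal to 1 for $Y\le J_0$, and

$$\beta\le\omega\le1,\qquad \omega\ge\min\{\tfrac12,\ \tau/(16Y)\},\qquad Y\le W.\tag{2.7}$$

For the middle inequality, either $\varepsilon\ge\tau/2$ or $J_0\ge T^2/\tau\ge\tau/16$. It follows that on $\{F<0\}$ we have $W<2\tau$, $\hat\sigma^2\le8\tau$ and $|\nabla F|\lesssim\sqrt\tau$.

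Next we bound $U_h$. Let $h_1=\beta M_0z$. Where $Y<J_0$, we have $U_{h_1}=Y-2J_0\le-J_0$. Where $Y>J_0$,

$$U_{h_1}=-J_0^2/Y+4J_0\,z'D^2M_0^3z/Y^2\le-\beta(J_0-4).$$

Hence $U_{h_1}-\varepsilon\le-\omega(J-4)$ almost everywhere. Convexity of $\|\cdot\|^2$ and the product rule give

$$U_h-\varepsilon\le(1-\chi)(W-\tau)-\chi\,\omega(J-4)+2\chi'\langle\nabla F,z-h_1\rangle,$$

with $\chi$ and $\chi'$ evaluated at $F$.

The last term vanishes almost everywhere outside $\{-\ell/\gamma<F<0\}$. On that set $\chi'=\gamma\{\chi+(\tau-1)^{-1}\}$ and $\|z-h_1\|\le\sqrt W$, so the term is $O(\gamma\tau\chi+\gamma)$. On the same set, for large $\tau$,

$$W-\tau+\omega(J-4)\ge-(K+\gamma^{-1})\ell+(J-4)/32\ge\tau/200 .$$

Fix $\gamma$ small enough. With $\mathcal S=\{F\ge0\}$ we obtain

$$E_\eta U_h-\varepsilon\le E_\eta[W-\tau+1;\ \mathcal S^c]-(J-4)E_\eta[\omega;\ \mathcal S].\tag{2.8}$$

It remains to show that the right side is negative. Under $P_\eta$, each of $\sqrt W$, $\sqrt Y$ and $N/2$ is a 1-Lipschitz function of a standard normal vector. Write $m=E_\eta W$.

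Suppose first that $m\ge8\tau$. Lemma 1(a) gives $P_\eta(\mathcal S^c)\le2e^{-m/10}$, and so $P_\eta(\mathcal S,\,W\le4m)\ge\frac12$. By (2.7), the right side of (2.8) is at most $4\tau e^{-m/10}-(J-4)\tau/(128m)$. This is negative for large $\tau$.

Now suppose that $m<8\tau$, so that $\sigma^2\le4m\lesssim\tau$. Let $\omega_\eta\ge1/128$ be the value of $\omega$ at $Y=E_\eta Y$. By Lemma 1(a), there is an event $\mathcal G$ with $P_\eta(\mathcal G^c)\le\tau^{-20}$ on which

$$|\omega-\omega_\eta|\lesssim\sqrt{\ell/\tau},\qquad |\hat\sigma-\max(1,\sigma)|\lesssim\sqrt\ell .$$

By (2.6), $|\omega G(\hat\sigma)-\omega_\eta G(\sigma)|\lesssim\ell$ on $\mathcal G$. Lemma 1(b), applied to $W-m$, now yields an absolute constant $K'$ for which

$$P_\eta(\mathcal S\cap\mathcal G)\ge\bar\Phi(y)-2\tau^{-20},\qquad y=\frac{\omega_\eta G(\sigma)-u}{\sigma},\qquad u=\Delta+(K-K')\ell .$$

If $y<0$, then $(J-4)E_\eta[\omega;\mathcal S]\gtrsim\tau$. On $\mathcal S^c$ we have $W-\tau\le G(\hat\sigma)\lesssim\sqrt{\tau\ell}$, so the right side of (2.8) is negative.

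If $y\ge0$, then $u\le G(\sigma)\lesssim\sqrt{\tau\ell}$, and (2.4) gives

$$\omega_\eta J\bar\Phi(y)\ge\omega_\eta G(\sigma)-\sigma y=u.$$

Since $W-\tau+1\ge-K\ell$ on $\mathcal S$, the right side of (2.8) is at most

$$\Delta+1-E_\eta[(J-4)\omega-K\ell;\ \mathcal S]\le\Delta+2-\{1-O(\sqrt{\ell/\tau})\}\,\omega_\eta J\bar\Phi(y)\le\Delta-u+O(\ell).$$

This equals $-(K-K')\ell+O(\ell)$, which is negative once $K$ is fixed large enough. □

**3. Evaluation of the Minimax Estimator.** The Chernoff exponent of the event $\{W>\tau\}$ under $P_*$ is

$$\Gamma_0=\tfrac12\max_{0\le\lambda<1}\{\lambda\tau+\log\det(I_p-\lambda D)\}=\tfrac12\{\lambda_0\tau+\log\det M_0\}.\tag{3.1}$$

Taking $\lambda=\frac12$ for the lower bound shows that $(1-\log2)\tau/4\le\Gamma_0\le\tau/2$.

The switching surface of $\delta^*$ is not an ellipsoid, but it is approximated by an envelope of ellipsoids. For $\kappa\in\mathcal K=[\frac12\tau^{-1/2},\frac12]$, let

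$$D_\kappa=D-\kappa DCD,\qquad \alpha(\kappa)=\min_{y\ge0}\{y^2/\kappa+J\bar\Phi(y)\},\qquad t_\kappa=\tau+\alpha(\kappa)-\kappa b/2,$$

and define

$$\Gamma(\kappa)=\tfrac12\max_\lambda\{\lambda t_\kappa+\log\det(I_p-\lambda D_\kappa)\},\qquad \Gamma_*=\inf_{\kappa\in\mathcal K}\Gamma(\kappa).\tag{3.2}$$

The maximum is over those $\lambda\ge0$ for which $I_p-\lambda D_\kappa>0$. Since $D/2\le(1-\kappa)D\le D_\kappa\le D$, all such $\lambda$ are less than 2. Let $c_-$ and $c_+$ be the smallest and largest eigenvalues of $C$.

LEMMA 2. *Let $\tau$ be large and $\kappa\in\mathcal K$.*

(a) *The minimizer $y$ in $\alpha(\kappa)$ satisfies $J\phi(y)=2y/\kappa$, $\ \ell/2\le y^2\le2\ell$ and $J\bar\Phi(y)\le2/\kappa$.*

(b) *The maximizer $\lambda_\kappa$ in (3.2) satisfies $|\lambda_\kappa-\lambda_0|\lesssim\kappa+\alpha(\kappa)/\tau$.*

(c) *For each $s\in[1,3\sqrt\tau]$, $\kappa\in\mathcal K$ can be chosen so that*

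$$\alpha(\kappa)+\kappa s^2/4\le G(s)+O(\ell),\qquad \{\kappa+\alpha(\kappa)/\tau\}\{G(s)+\ell\}\lesssim\ell .$$

(d) $\ \Gamma_0+\frac1{10}(c_-\tau\ell)^{1/2}\le\Gamma_*\le\Gamma_0+O(\ell+(c_+\tau\ell)^{1/2})$.

THEOREM 2. *There is an absolute constant $K_*$ such that, for all $p\ge1$, all $Q,\Sigma,A,\mu$ and all $\varepsilon\ge0$, normalized so that $q_1=1$,*

$$\tau^{-K_*}e^{-\Gamma_*}\le\rho_\varepsilon\le\tau^{K_*}e^{-\Gamma_*}.$$

*If $\tau\ge\tau_0$, with $\tau_0$ enlarged if necessary, the upper bound holds for $\rho(\delta^*)$.*

When $\lambda_0$ stays away from 1, the optimization in (3.2) can be carried out in closed form with no loss of accuracy.

COROLLARY 1. *Let $\sigma_0^2=4\operatorname{tr}(DCDM_0^{-1})-2b$. Then*

$$\log(1/\rho_\varepsilon)=\Gamma_0+\tfrac12\lambda_0G(\sigma_0)+O\big(\ell/(1-\lambda_0)\big).$$

Let $\rho^U_\varepsilon$ be the least cost among estimators (2.1) for which $h$ is weakly differentiable and $U_h\le\varepsilon$ almost everywhere. For $\varepsilon=0$ this class contains the estimators in Corollary 1 of Tan (2015). It also contains $\delta^{MB}$. Indeed, by convexity, the unbiased estimate of the risk difference of $\delta^{MB}$ is at most a nonnegative combination of those of its subproblem estimators, and these are nonpositive.

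COROLLARY 2. *In all cases $\log(1/\rho^U_\varepsilon)=\Gamma_0+O(\ell)$. For $\tau\ge\tau_0$,*

$$\rho(\delta^*)\le\tau^{O(1)}\exp\{-\tfrac1{10}(c_-\tau\log\tau)^{1/2}\}\ \rho^U_\varepsilon .$$

*If $A\le a\Sigma$, then $c_-\ge1/(1+a)$.*

PROOFS. See Appendix. □

Thus the $q_i$ and $\varepsilon$ determine what can be done under the pointwise condition. They do not determine what can be done under the actual constraint on the risk. By Lemma 2(d), that depends also on $C$.

EXAMPLE 1 (*continued*). Here $C=\frac12I_p$. Take $\varepsilon=0$. Evaluating (3.1) at $\lambda=\min\{1/(2a),\,1-1/p\}$, and dropping the term $\log(1-\lambda)$ for an upper bound, gives $\Gamma_0=pg(a)+O_a(\log p)$, where

$$g(a)=\begin{cases}\frac12(1-\log2),& a\ge\frac12,\\[2pt] a+\frac12\log(1-a),& a\le\frac12.\end{cases}$$

As $p\to\infty$, the difference $\log(1/\rho_0)-pg(a)$ is positive and of exact order $(p\log p)^{1/2}$, and the same is true with $\rho(\delta^*)$ in place of $\rho_0$. The cost of $\delta^{MB}$ remains at least $(1-a)^2$.

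**4. Concluding Remarks.**

REMARK 1. The functions $h$ satisfying the constraint in (1.1) form a convex set, which is closed in $L^2(P_*)$ by Fatou's lemma. By (2.2), the infimum $\rho_\varepsilon$ is attained by an almost everywhere unique estimator. That estimator is admissible, since any estimator dominating it would be another minimizer. Theorem 2 evaluates its cost. We do not claim that $\delta^*$ is admissible, or that it dominates $\delta^{MB}$ at every $\theta$.

REMARK 2. The constants have not been optimized or computed, and $\delta^*$ is not offered as a practical rule for small $\tau$. For bounded $\tau$, the content of Theorem 2 is its lower bound. This shows that a cost of order $q_1$, as in Berger's bound $q_1+q_2$, is then unavoidable.

REMARK 3. Remark 6 of Berger (1982a) suggests compromising between $\delta^B$ and minimaxity by fixing a maximum risk. Theorem 2 describes this whole tradeoff, to the accuracy (1.2). Since $\tau$ grows with $\varepsilon$, it is informative in fixed dimension too. For $p=1$ and $A=0$ it gives $\log(1/\rho_\varepsilon)\sim\varepsilon/2$ as $\varepsilon\to\infty$, in line with Bickel (1983). A displacement of a threshold by the square root of a logarithm, as in (2.4), is familiar from the one-dimensional sparse problem; see Johnstone (1994).

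REMARK 4. We have treated a single prior and a known $\Sigma$. Adaptation to a scale class of priors, as in Tan (2015), and estimation of $\Sigma$ are not covered.

**Appendix. Proofs.**

PROOF OF LEMMA 1. (a) Gaussian concentration states that $Ee^{t(f-Ef)}\le e^{t^2/2}$ for all real $t$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.5). This implies $\operatorname{Var}f\le1$, so $0\le\bar f-Ef\le1$. Both claims follow.

(b) For $j\ge2$, the $j$th cumulant of $S$ is

$$2^{j-1}(j-1)!\operatorname{tr}B^j+2^{j-3}j!\,a'B^{j-2}a,$$

which lies in $[0,2^{j-2}j!\,s^2]$. In particular $\log Ee^{\pm S/4}\le s^2/8$. If $s\lesssim\sqrt\ell$, then both $S$ and an $\mathcal N(0,s^2)$ variable are $O(\ell)$ outside probability $\tau^{-21}$, and the claim follows. We may therefore assume that $s/\sqrt\ell$ exceeds a large absolute constant.

We use Theorem 2.1 of Döring, Jansen and Schubert (2022), a result of the kind developed by Saulis and Statulevičius (1991). Suppose that a standardized variable has $j$th cumulant at most $(j-2)!/\nu^{j-2}$ in absolute value, for all $j\ge3$. Then, for an absolute $c>0$ and $0\le y\le c\nu$, its upper tail at $y$ is

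$$\bar\Phi(y)\,e^{O(y^3/\nu)}\{1+O((1+y)/\nu)\}.$$

This applies to $\pm S/s$ with $\nu=s/12$, and gives

$$P(\pm S>sy)=\bar\Phi(y)\exp\{O((1+y)^3/s)\},\qquad 0\le y\le8\sqrt\ell .$$

The normal hazard rate is $\gtrsim1+y$ on $[(y-1)/2,\infty)$. Hence these probabilities lie between $\bar\Phi(y+r)$ and $\bar\Phi(y-r)$, where $r=O((1+y)^2/s)\le(1+y)/8$. Since $sr\lesssim\ell$, the claim holds for $|t|\le8s\sqrt\ell$. Beyond this range both tails of both laws are below $\tau^{-20}$, and the claim is immediate.

(c) The variable $S=\zeta'B\zeta-m$ satisfies $ES^4\le15(ES^2)^2$. Hölder's inequality gives $ES^\pm=\frac12E|S|\ge\frac12(ES^2/15)^{1/2}$. By Cauchy–Schwarz, $P(S>0)$ and $P(S<0)$ are both at least $1/60$.

The function $f(t)=\log P(\zeta'B\zeta\le t^2)$ is concave for $t>0$, since Gaussian measure is log-concave (Prékopa, 1973). We have $f(\sqrt m)\le\log(59/60)$, and Markov's inequality gives $f(\sqrt{120m})\ge\log(119/120)$. By concavity, $f(\sqrt{m+1})-f(\sqrt m)\gtrsim1/m$. As $e^{f(\sqrt m)}\ge1/60$, the claim follows. □

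PROOF OF LEMMA 2. Write $\alpha=\alpha(\kappa)$ and $\lambda=\lambda_\kappa$.

(a) The first-order condition is $\phi(y)/y=2/(\kappa J)$, and the right side lies in $[4/\tau,16/\sqrt\tau]$. This gives the bounds on $y^2$. Also $J\bar\Phi(y)\le J\phi(y)/y=2/\kappa$.

(b) We have $t_\kappa\ge\tau(1-\kappa/4)>\operatorname{tr}D_\kappa$. Thus $\lambda$ is interior, and $\operatorname{tr}(D_\kappa V)=t_\kappa$, where $V=(I_p-\lambda D_\kappa)^{-1}$.

The function $m(t)=\sum q_i/(1-tq_i)$ is convex, with $m(0)\le\tau/2$ and $m(\lambda_0)=\tau$. Hence $|m(t)-\tau|\ge\tau|t-\lambda_0|/2$ on $[0,1)$. The ordered eigenvalues of $D_\kappa$ lie between $(1-\kappa)q_i$ and $q_i$. If $\lambda<\lambda_0$, then $t_\kappa\le m(\lambda)$, so $\lambda_0-\lambda\le\kappa/2$. In all cases

$$(1-\kappa)\,m((1-\kappa)\lambda)\le t_\kappa\le\tau+\alpha,$$

which gives $\lambda-\lambda_0\le6\kappa+4\alpha/\tau$.

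(c) Here $1\le y_s^2\le2\ell$. Take $\kappa=\min\{\frac12,2y_s/s\}\in\mathcal K$. If $\kappa=2y_s/s$, then

$$\alpha+\kappa s^2/4\le sy_s+J\bar\Phi(y_s)=G(s).$$

Otherwise $s\lesssim\sqrt\ell$, and the left side is $O(\ell)$ by (a). The second assertion follows from the first, since $\kappa\lesssim\sqrt\ell/s$ and $G(s)\lesssim s\sqrt\ell\lesssim\sqrt{\tau\ell}$.

(d) From $D_\kappa\ge(1-\kappa c_+)D$ and (3.1),

$$\log\det(I_p-\lambda D_\kappa)\le2\Gamma_0-\lambda(1-\kappa c_+)\tau .$$

Thus $\Gamma(\kappa)\le\Gamma_0+\alpha+\kappa c_+\tau$. Since $\alpha\lesssim\ell/\kappa$, the choice $\kappa=\min\{\frac12,(\ell/(c_+\tau))^{1/2}\}$ gives the upper bound.

For the lower bound, note that $2\Gamma(\kappa)=\operatorname{tr}V-p-\log\det V$. The inequality $\operatorname{tr}(M_0V)-p\ge\log\det(M_0V)$ yields

$$2\Gamma(\kappa)\ge2\Gamma_0+\lambda_0\{\operatorname{tr}(DV)-\tau\}.$$

As $V\ge I_p$, we have $\operatorname{tr}(DCDV)\ge b$, and so

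$$\operatorname{tr}(DV)-\tau=\alpha+\kappa\{\operatorname{tr}(DCDV)-b/2\}\ge\alpha+\tfrac12\kappa c_-\operatorname{tr}(D^2V).$$

Moreover $|D_\kappa u|\le\frac32|Du|$ for every $u$. By Cauchy–Schwarz,

$$\tau/2\le\operatorname{tr}(DV)-T=\lambda\operatorname{tr}(DD_\kappa V)\le3\operatorname{tr}(D^2V).$$

Using (a) and $\lambda_0\ge\frac12$, we conclude that

$$2\Gamma(\kappa)-2\Gamma_0\ge\tfrac12\{\ell/(2\kappa)+\kappa c_-\tau/12\}\ge(c_-\tau\ell/24)^{1/2}.\qquad\square$$

PROOF OF THEOREM 2. Write $W_\kappa=Z'D_\kappa Z=W-\kappa N^2/4$.

*Step 1. The upper bound.* We always have $\rho_\varepsilon\le\rho(\delta^0)=T$ and $0\le\Gamma_*\le2\tau$. So we may take $\tau$ large. By (2.2) and (2.5),

$$\rho(\delta^*)\le E_*[W;\mathcal E],\qquad \mathcal E=\{W>\tau+\omega G(\hat\sigma)-(K+\gamma^{-1})\ell\}.$$

Changing measure to $\mathcal N_p(0,M_0^{-1})$, under which $EW=\tau$, gives

$$E_*[W;\ W>\tau+t]\le\tau\exp(-\Gamma_0-\lambda_0t/2)\tag{A1}$$

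for every real $t$. With $t=\tau$, Lemma 2(d) shows that the part $\{W>2\tau\}$ contributes at most $e^{-\Gamma_*}$.

The rest of $\mathcal E$ is covered by the sets

$$\mathcal E_s=\mathcal E\cap\{W\le2\tau,\ s-1<\hat\sigma\le s\},\qquad s=1,\dots,\lfloor3\sqrt\tau\rfloor .$$

Fix $s$, and take $\kappa$ from Lemma 2(c). On $\mathcal E_s$ we have $N^2\le s^2+2b$ and $G(\hat\sigma)\ge G(s)-\sqrt{2\ell}$. Therefore

$$W_\kappa-t_\kappa\ge W-\tau-\alpha(\kappa)-\kappa s^2/4\ge-(1-\omega)G(s)-O(\ell).$$

Let $M=I_p-\lambda_\kappa D_\kappa$. The density of $P_*$ with respect to $P_M=\mathcal N_p(0,M^{-1})$ is $\exp\{-\Gamma(\kappa)-\lambda_\kappa(W_\kappa-t_\kappa)/2\}$. Hence

$$P_*(\mathcal E_s)\le\tau^{O(1)}e^{-\Gamma(\kappa)}E_M\big[e^{(1-\omega)G(s)};\ W\le2\tau\big].\tag{A2}$$

Put $r=|\lambda_\kappa-\lambda_0|+2\kappa$. Since $M-M_0=(\lambda_0-\lambda_\kappa)D+\lambda_\kappa\kappa DCD$, we have

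$$\|(M-M_0)z\|\le r\sqrt W,\qquad \operatorname{tr}(DM)\le J_0+rT .$$

As $J_0\ge T^2/\tau$, the second inequality implies $\{\operatorname{tr}(DM)\}^{1/2}\le\sqrt{J_0}+r\sqrt\tau/2$. Thus, on $\{W\le2\tau\}$,

$$1-\omega\le8\tau^{-1/2}(\sqrt Y-\sqrt{J_0})^+\lesssim r+\tau^{-1/2}\big(\|MZ\|-\{\operatorname{tr}(DM)\}^{1/2}\big)^+ .$$

By Lemma 2(b) and (c), $rG(s)\lesssim\ell$. Also $\tau^{-1/2}G(s)\lesssim\sqrt\ell$. Under $P_M$, the variable $\|MZ\|$ is a 1-Lipschitz function of a standard normal vector and has mean square $\operatorname{tr}(DM)$. By Lemma 1(a), the expectation in (A2) is at most $\tau^{O(1)}$. Summing over $s$ gives $\rho(\delta^*)\le\tau^{O(1)}e^{-\Gamma_*}$.

*Step 2. An inequality for all estimators.* Let $\delta$ satisfy the constraint in (1.1), and put $e(z)=z-h(z)$. No smoothness is assumed. Expanding (2.2) about $\delta^B$ gives

$$\Delta(\eta)\le E_\eta\big[2\langle e,\,Z-C^{-1}(Z-\eta)\rangle-\|e\|^2\big].$$

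Give $\eta$ any prior with finite second moments, and write $\tilde P,\tilde E$ for the joint law of $(\eta,Z)$ and its expectation. Then $\tilde E\|e\|^2<\infty$, because $\delta$ has bounded risk. Let $L$ be the density of $Z$ with respect to $P_*$, and let $v=\nabla\log L$. Differentiation under the integral, as in Brown (1971), shows that $\tilde E[Z-C^{-1}(Z-\eta)\mid Z]=v$.

For any function $\psi$ of $z$ with values in $[0,1]$,

$$2\langle e,v\rangle-\|e\|^2\le\psi\|v\|^2+2(1-\psi)\|e\|\,\|v\| .$$

Cauchy–Schwarz and (2.2) now give

$$\tilde E\Delta-\tilde E[\psi\|v\|^2]\le2\Big\{\rho(\delta)\ \tilde E\|v\|^2\ \sup_{\psi<1}L\Big\}^{1/2}.\tag{A3}$$

This settles the case of bounded $\tau$. Take $\eta\sim\mathcal N_p(0,V-C)$, where $V=(I_p-\lambda D)^{-1}$ and $\operatorname{tr}(DV)=2\tau$. Then $\tilde E\Delta=\tau$, $\|v\|^2\le W$, $L\le e^{W/2}$ and $\tilde EW^2\le12\tau^2$. With $\psi=1\{W>24\tau\}$, (A3) yields $\rho(\delta)\ge\tau e^{-12\tau}/32$.

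*Step 3. The prior for large $\tau$.* Fix $\kappa\in\mathcal K$, and let $y$ be the minimizer in $\alpha(\kappa)$. Put $\Delta_0=J\bar\Phi(y)+K_1\ell$, with $K_1>0$ to be chosen. By Lemma 2(a), $\Delta_0\lesssim\sqrt\tau$ for large $\tau$.

Choose $\lambda$ so that $M=I_p-\lambda D_\kappa>0$ and $\operatorname{tr}(DM^{-1})=\tau+\Delta_0$. This is possible by continuity, and $D_\kappa\le D$ forces $\lambda\ge\lambda_0$. Hence

$$\operatorname{tr}(DM)\le T-\lambda_0(1-\kappa)\operatorname{tr}D^2\le J_0+\kappa T.\tag{A4}$$

Let $P$ be the joint law of $(\eta,Z)$ when $\eta\sim\mathcal N_p(0,M^{-1}-C)$, and set

$$d=\Delta(\eta)-\Delta_0=\|\eta\|^2-E\|\eta\|^2,\qquad w=e^{-\kappa d^2/2},\qquad d\tilde P=w\,dP/Ew .$$

Since $\tau/2\le E\|\eta\|^2\le2\tau$, Lemma 1(c) gives $Ew\gtrsim1/\tau$. Thus $d\tilde P/dP\lesssim\tau w\le\tau$. Under $\tilde P$, the law of $Z$ given $\eta$ is still $\mathcal N_p(\eta,C)$, and

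$$L=g(z)(\det M)^{1/2}e^{\lambda W_\kappa/2},\qquad g(z)=E[w\mid Z=z]/Ew\lesssim\tau .$$

Take

$$\psi=\min\{1,(W_\kappa-t_\kappa-K_2\ell)^+\},\qquad K_2=K_1+K_0+13.$$

By (3.2),

$$\sup_{\psi<1}L\lesssim\tau^{K_2+1}e^{\Gamma(\kappa)}.\tag{A5}$$

*Step 4. The score.* Write $v=v_1+v_2$, with $v_1=\lambda D_\kappa z=(I_p-M)z$ and $v_2=\nabla\log g$. Under $P$ we have $\eta=BZ+\xi$, where $\xi$ is independent of $Z$ and $B=I_p-CM$ has operator norm at most 2. Therefore

$$v_2=-2\kappa\,\tilde E[d\,B'D\eta\mid Z],\qquad \|v_2\|^2\le16\kappa^2\,\tilde E[d^2\|\eta\|^2\mid Z].$$

The $\tilde P$-density of $Z$ is $g$ times the $\mathcal N_p(0,M^{-1})$ density. Integration by parts gives

$$\tilde E[\psi\langle v_1,v_2\rangle]=\tilde E\big[\psi\{\langle v_1,MZ\rangle-T+\operatorname{tr}(DM)\}\big]-\tilde E\langle\nabla\psi,v_1\rangle .$$

The last expectation is nonnegative, because $\nabla\psi$ is a nonnegative multiple of $v_1$. Also $\|v_1\|^2+2\langle v_1,MZ\rangle=W-\|MZ\|^2$. It follows that $\tilde E[\psi\|v\|^2]\le\tilde E[\psi\Xi]$, where

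$$\Xi=W-2T-\|MZ\|^2+2\operatorname{tr}(DM)+16\kappa^2d^2\|\eta\|^2 .$$

The bounds $d\tilde P/dP\lesssim\tau w$ and $\|\eta\|^2\le2\tau+|d|$ give $\tilde E\,\Xi^2\lesssim\tau^3$ and $\tilde E\|v\|^2\lesssim\tau^2$.

Outside an event of $\tilde P$-probability $O(\tau^{-20})$, we have

$$\kappa d^2\le50\ell,\qquad W\le\tau+O(\sqrt{\tau\ell}),\qquad \|MZ\|^2\ge\operatorname{tr}(DM)-O(\sqrt{\tau\ell}).$$

The first bound follows from the form of $w$. The second follows from Lemma 1(a) given $\eta$, and the third from Lemma 1(a) under $P$. When all three hold, (A4) and $\kappa\ge\frac12\tau^{-1/2}$ give

$$\Xi\le J+O(\kappa\ell\tau)=J\{1+O(\kappa\ell)\}.$$

By Cauchy–Schwarz the exceptional event contributes at most 1. Hence

$$\tilde E[\psi\|v\|^2]\le\{1+O(\kappa\ell)\}\,\tilde E\big[J\,P_\eta(\psi>0);\ \kappa d^2\le50\ell\big]+1.\tag{A6}$$

*Step 5. The probability that $\psi>0$.* Fix $\eta$ with $\kappa d^2\le50\ell$. Let $B_0=C^{1/2}DC^{1/2}$, so that $0\le B_0\le I_p$. Since

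$$C^{1/2}D_\kappa=(I_p-\kappa B_0)C^{1/2}D,\qquad C^{1/2}D_\kappa C^{1/2}=B_0-\kappa B_0^2,$$

Lemma 1(b) applies to the centered $W_\kappa$, and $\operatorname{Var}_\eta W_\kappa\le\sigma^2$. Moreover,

$$t_\kappa-E_\eta W_\kappa=\alpha(\kappa)-\Delta+\kappa\sigma^2/4=y^2/\kappa-d-K_1\ell+\kappa\sigma^2/4 .$$

Let $d'$ be the point of $[-1/\kappa,1/\kappa]$ nearest to $d$. Then $|d-d'|\le\kappa d^2/4\le13\ell$. By the choice of $K_2$ and the arithmetic–geometric mean inequality,

$$P_\eta(\psi>0)\le\bar\Phi\Big(\frac{y^2/\kappa-d'+\kappa\sigma^2/4}{\sigma}\Big)+\tau^{-20}\le\bar\Phi\big(\sqrt{y^2-\kappa d'}\big)+\tau^{-20}.$$

The unknown $\sigma$ has now disappeared.

Let $f(t)=J\bar\Phi(\sqrt{y^2-t})$. By Lemma 2(a), for $|t|\le1$,

$$f'(t)=\kappa^{-1}e^{t/2}(1-t/y^2)^{-1/2}=\kappa^{-1}\{1+O(|t|)\}.$$

Therefore $f(\kappa d')=J\bar\Phi(y)+d'+O(\kappa d'^2)$. This gives the two bounds

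$$JP_\eta(\psi>0)\le\Delta-K_1\ell+O(\ell),\qquad JP_\eta(\psi>0)\lesssim1/\kappa .$$

Insert these in (A6), using the second for the term $O(\kappa\ell)$. Since $\Delta\ge-\tau$ everywhere, the restriction on $d$ can be removed at negligible cost, and

$$\tilde E[\psi\|v\|^2]\le\tilde E\Delta-K_1\ell+O(\ell).$$

Fix $K_1$ so that the left side of (A3) is at least 1. Then (A3) and (A5) yield $\rho(\delta)\ge\tau^{-O(1)}e^{-\Gamma(\kappa)}$. As $\kappa\in\mathcal K$ was arbitrary, the proof is complete. □

PROOF OF COROLLARY 1. We may take $\tau$ large. Let $k=1/(1-\lambda_0)$ and $H=M_0^{-1/2}DCDM_0^{-1/2}$. Then $H\le kI_p$ and $2\operatorname{tr}H\le\sigma_0^2\le4\tau$. Let $f_\kappa(\lambda)$ denote the expression in braces in (3.2). We have

$$f_\kappa(\lambda_0)=2\Gamma_0+\lambda_0\alpha(\kappa)+\varphi(\kappa),\qquad \varphi(\kappa)=\log\det(I_p+\lambda_0\kappa H)-\lambda_0\kappa b/2 .$$

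The inequalities $t-t^2/2\le\log(1+t)\le t$ give

$$0\le\lambda_0\kappa\sigma_0^2/4-\varphi(\kappa)\le k\kappa^2\sigma_0^2/4 .$$

The ordered eigenvalues of $H$ dominate those of $DCD$, which lie in $[0,1]$. Hence $\varphi'\ge\lambda_0\{\frac23\operatorname{tr}(DCD)-b/2\}\ge0$ on $[0,\frac12]$.

Put $\kappa_1=4\sqrt{2\ell}/\sigma_0$. For $\kappa\le\kappa_1$, use $\alpha(\kappa)+\kappa\sigma_0^2/4\ge G(\sigma_0)$. For $\kappa>\kappa_1$, use $\varphi(\kappa)\ge\varphi(\kappa_1)$ and (2.6). In either case

$$2\Gamma(\kappa)\ge f_\kappa(\lambda_0)\ge2\Gamma_0+\lambda_0G(\sigma_0)-O(k\ell).$$

Conversely, take $\kappa$ from Lemma 2(c) with $s=\max(1,\sigma_0)$. Then $f_\kappa(\lambda_0)\le2\Gamma_0+\lambda_0G(\sigma_0)+O(\ell)$. Also

$$f_\kappa'(\lambda_0)=\alpha(\kappa)-\kappa b/2+\lambda_0^{-1}\operatorname{tr}\{M_0^{-1}-(I_p-\lambda_0D_\kappa)^{-1}\},$$

and the last term lies in $[0,k\kappa\operatorname{tr}H]$. Thus $|f_\kappa'(\lambda_0)|\lesssim k\{G(s)+\ell\}$. By concavity of $f_\kappa$ and Lemma 2(b) and (c),

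$$2\Gamma(\kappa)\le f_\kappa(\lambda_0)+|f_\kappa'(\lambda_0)|\,|\lambda_\kappa-\lambda_0|\le f_\kappa(\lambda_0)+O(k\ell).$$

Now apply Theorem 2. □

PROOF OF COROLLARY 2. For $\tau>4$, take the truncated Bayes rule $h=z\min\{1,(\tau-4)/W\}$. For $\varepsilon=0$ this is a member of Tan's class. Differentiation gives $U_h\le\varepsilon$, and (A1) bounds its cost by $\tau e^{2-\Gamma_0}$. For $\tau\le4$, use $\delta^0$.

Conversely, suppose that $U_h\le\varepsilon$ almost everywhere. Then $\|h\|^2$ is locally integrable. For smooth, compactly supported $f$,

$$\int\|fh+2\nabla f\|^2=\int f^2U_h+4\int\|\nabla f\|^2\le\varepsilon\int f^2+4\int\|\nabla f\|^2 .$$

Let $f$ tend, through smooth cutoffs, to the square root of the $\mathcal N_p(\eta,\tilde C)$ density, where $\tilde C=I_p/\tau$. By Fatou's lemma and (2.2), $h$ satisfies the constraint of (1.1) in the problem with matrices $(D,\tilde C)$. This problem arises from $\Sigma=\tilde C$, $A=I_p-\tilde C$ and $Q=\tau^2D$.

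Neither $\Gamma_0$ nor the cost of $h$ depends on $C$. Theorem 2 and Lemma 2(d), with $c_+=1/\tau$, therefore show that the cost is at least $\tau^{-O(1)}e^{-\Gamma_0}$. (For bounded $\tau$, Theorem 2 alone suffices.) This proves the first assertion. The second follows from Theorem 2 and the lower bound in Lemma 2(d). The last follows from $\Sigma+A\le(1+a)\Sigma$. □
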